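# Necessary and sufficient conditions for extremal solutions of the conjugate discrete-time Riccati equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hermitian solutions $X$ of the conjugate discrete-time algebraic Riccati equation for which $R+B^H\overline XB$ is definite. Chiang gave sufficient conditions, of stabilizability and anti-stabilizability type, for the existence of a maximal and a minimal such solution. We replace them by necessary and sufficient conditions on the coefficients: a frequency inequality, the absence of reciprocal uncontrollable eigenvalues, and a rank equality at finitely many points. The state matrix and the control weight may both be singular. In particular, a maximal (minimal) solution exists as soon as the set of these solutions is nonempty and bounded above (below). For a positive definite control weight and a positive semidefinite state weight, we also give exact criteria for the four extremal semidefinite solutions.

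## 1. Introduction

We consider the conjugate discrete-time algebraic Riccati equation (CDARE)
$$X=\mathcal R(X):=A^H\overline XA-A^H\overline XB\,R_X^{-1}B^H\overline XA+H,\qquad R_X:=R+B^H\overline XB. \tag{1}$$
Here $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$, $H\in\mathbb H_n$ and $R\in\mathbb H_m$ are arbitrary, and $\mathbb H_\ell$ is the space of Hermitian matrices of order $\ell$. The unknown lies in $\operatorname{dom}(\mathcal R)=\{X\in\mathbb H_n:\det R_X\ne0\}$. For such $X$ put
$$F_X=R_X^{-1}B^H\overline XA,\qquad T_X=A-BF_X,\qquad \widehat T_X=\overline{T_X}\,T_X.$$
Equation (1) comes from linear quadratic control of antilinear systems [15]. We write the system and its stage cost as
$$x_{k+1}=\overline{Ax_k+Bu_k},\qquad q(x,u)=x^HHx+u^HRu. \tag{2}$$

As in [2], the symbols $\mathbb R_=$, $\mathbb R_\le$, $\mathbb R_\ge$, $\mathbb P$, $\mathbb E$ denote the subsets of $\operatorname{dom}(\mathcal R)$ on which $X=\mathcal R(X)$, $X\le\mathcal R(X)$, $X\ge\mathcal R(X)$, $R_X>0$, $R_X<0$, respectively. The set $\mathbb T$ (resp. $\mathbb O$) consists of those $X$ for which all eigenvalues of $\widehat T_X$ have modulus less (resp. greater) than one, and $\mathbb N_n$ is the positive semidefinite cone. The *extremal solutions* are the greatest and least elements, in the Loewner order, of four sets:

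- $\mathbf{X_M},\mathbf{X_m}$ for $\mathbb R_=\cap\mathbb P$, and $\mathbf{Y_M},\mathbf{Y_m}$ for $\mathbb R_=\cap\mathbb E$;
- $\mathbf{Z_M},\mathbf{Z_m}$ for $\mathbb R_=\cap\mathbb N_n$, and $\mathbf{W_M},\mathbf{W_m}$ for $\mathbb R_=\cap(-\mathbb N_n)$.

For nonsingular $R$, Fan and Chiang [7] obtained $\mathbf{X_M}$ by a fixed-point iteration when $\mathbb R_\le\cap\mathbb P\neq\emptyset$ and $\mathbb T\ne\emptyset$; see also [3]. The main theorem of Chiang [2, Theorem 3.1] adds the other three solutions of the first group. It gives $\mathbf{X_m}$ when $\mathbb R_\le\cap\mathbb P\neq\emptyset$, $\mathbb O\ne\emptyset$ and $\overline{A^{-H}HA^{-1}}\in\operatorname{dom}(\mathcal R)$, and it gives $\mathbf{Y_m},\mathbf{Y_M}$ under the corresponding hypotheses with $\mathbb R_\ge\cap\mathbb E\ne\emptyset$. Its proof uses a dual equation involving $A^{-1}$, and singular $A$ is left there for future work.

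These hypotheses are not necessary. Moreover, the location of the uncontrollable eigenvalues does not decide existence.

**Example 1.1.** Let
$$A=\begin{bmatrix}2&a\\0&2\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad R=1,\qquad H=0.$$
For every $a$ we have $0\in\mathbb R_=\cap\mathbb P$ and $\mathbb T=\emptyset$. For $a=i$, substitution shows that $3vv^H$ solves (1) for all $v=(1,\,t-i/4)^T$ with $t\in\mathbb R$, so there is no maximal solution. For $a=1$ the maximal solution exists (Example 3.1).

We now state the exact conditions. Let
$$\mathbb D_+=\{|\lambda|>1\},\qquad \mathbb D_-=\{0<|\lambda|<1\},\qquad \mathbb D_==\{|\lambda|=1\}.$$
Two consecutive steps of (2) are described by
$$\widehat A=\overline AA,\qquad \widehat B=[\,\overline AB\ \ \overline B\,],\qquad \widehat Q=(H\oplus R\oplus\overline R)+[A\ B\ 0]^H\,\overline H\,[A\ B\ 0].$$
Unlike the hatted coefficients of [2, 3], these involve no inverses. For $\lambda\neq0$ define
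$$N(\lambda)=[\,\widehat A-\lambda I\ \ \widehat B\,],\qquad L(\lambda)=\begin{bmatrix}0&N(\lambda)\\ N(1/\bar\lambda)^H&\widehat Q\end{bmatrix},$$
$$\delta(\lambda)=n-\operatorname{rank}N(\lambda),\qquad \nu(\lambda)=\dim\ker L(\lambda).$$
Thus $\Lambda=\{\lambda\ne0:\delta(\lambda)>0\}$ is the finite set of nonzero uncontrollable eigenvalues of $(\widehat A,\widehat B)$. The conditions are:

- **(P)** The form $\widehat Q$ is positive definite on $\ker N(\lambda)$ for all but finitely many $\lambda\in\mathbb D_=$.
- **(E)** The same holds with "negative definite".
- **(S)** $\lambda\bar\mu\ne1$ for all $\lambda,\mu\in\Lambda$.
- **(K$_\pm$)** $\nu(\lambda)=\delta(\lambda)$ for all $\lambda\in\Lambda\cap\mathbb D_\pm$.

Our main result, Theorem 3.1, is summarized in Table 1. It has no standing hypothesis.

| Solution | exists if and only if | equivalently |
|---|---|---|
| $\mathbf{X_M}$ | (P), (S), (K$_+$) | $\mathbb R_=\cap\mathbb P$ is nonempty and bounded above |
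| $\mathbf{X_m}$ | (P), (S), (K$_-$) | $\mathbb R_=\cap\mathbb P$ is nonempty and bounded below |
| $\mathbf{Y_M}$ | (E), (S), (K$_-$) | $\mathbb R_=\cap\mathbb E$ is nonempty and bounded above |
| $\mathbf{Y_m}$ | (E), (S), (K$_+$) | $\mathbb R_=\cap\mathbb E$ is nonempty and bounded below |

*Table 1. Existence criteria for arbitrary $A,B$ and Hermitian $H,R$.*

The theorem also identifies each of these solutions by its closed-loop spectrum, and it describes all solutions in terms of any one of them. Theorem 3.2 gives exact criteria for $\mathbf{Z_M},\mathbf{Z_m},\mathbf{W_M},\mathbf{W_m}$ when $R>0$ and $H\ge0$.

Several of our tools are antilinear versions of ideas from the standard Riccati theory.

- The passage from a frequency inequality to a solution through a value function is due to Willems [11]. The description of solutions by invariant subspaces goes back to [11] and Coppel [5].
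- The reduction of a difference of solutions to a Stein equation appears in Alpago and Ferrante [1]. Singular closed-loop matrices are treated by Ferrante [8].
- Condition (S) is the discrete analogue of sign-controllability, under which Scherer [10] described the solution set of the continuous-time equation. That paper is the closest antecedent of Theorem 3.1.
- Proposition 3.1 is a conjugate version of the existence theorems for unmixed solutions of Wimmer [12] and Clements and Wimmer [4].
- Boundedness of the solution set of the standard discrete equation is studied in [6].
- Semidefinite solutions of the standard equations are studied by Geerts [9] and Wimmer [13, 14]. Theorem 3.2 is a conjugate counterpart of that work.

Passing to the standard equation $X=\mathcal R(\mathcal R(X))$ does not by itself settle our problem. That equation can have more solutions than (1), so the necessity proofs must produce unbounded families of solutions of (1) itself. All proofs below are direct and do not rely on the cited theorems.

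Section 2 studies $L(\lambda)$ and the difference of two solutions. Section 3 proves the existence criteria, Section 4 applies them to almost (anti-)stabilizing solutions, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Antilinear maps and uncontrollable eigenvalues

Subspaces are complex unless stated otherwise. Hermitian forms $p(v,w)$ are antilinear in $v$, and $p(v):=p(v,v)$.

If $\tau$ is antilinear, then $\tau^2$ is linear and $\tau(\tau^2-\lambda)=(\tau^2-\bar\lambda)\tau$. Hence the eigenvalues of $\tau^2$, with multiplicities, are symmetric under conjugation. Also, the spectral subspace of $\tau^2$ for a conjugation-symmetric set is $\tau$-invariant.

Let $\alpha x=\overline{Ax}$, so that $\alpha^2=\widehat A$. The reachable subspace of (2) is
$$\mathcal C=\sum_{j\ge0}\alpha^j\operatorname{Im}\overline B=\sum_{j\ge0}\widehat A^j\operatorname{Im}\widehat B,$$
and we put $\mathcal U=\mathcal C^\perp$. For $X\in\operatorname{dom}(\mathcal R)$ define
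$$\tau_Xv=T_X^H\bar v,\qquad \mathcal L_X(\lambda)=\ker(\tau_X^2-\bar\lambda),$$
and note that $\tau_X^2=\widehat T_X^H$.

On the subspace $\{v:B^H\bar v=0\}$ we have $\tau_Xv=A^H\bar v$. Taking orthogonal complements in the definition of $\mathcal C$ therefore gives
$$\mathcal U\text{ is the largest }\tau_X\text{-invariant subspace of }\{v:B^H\bar v=0\}. \tag{3}$$
On $\mathcal U$ we have $\tau_X^2=\widehat A^H$. Consequently
$$\mathcal L_X(\lambda)\cap\mathcal U=\ker N(\lambda)^H,\qquad \dim(\mathcal L_X(\lambda)\cap\mathcal U)=\delta(\lambda). \tag{4}$$
Thus $\Lambda=\overline\Lambda$ is the nonzero spectrum of $\tau_X^2|_{\mathcal U}$, and $\Lambda\subseteq\sigma(\widehat T_X)$. Condition (S) says that $\Lambda\cap\Lambda^{-1}=\emptyset$, and it implies $\Lambda\cap\mathbb D_==\emptyset$.

A unitary change of state basis $U$ replaces $(A,B,H,X)$ by $(U^TAU,\,U^TB,\,U^HHU,\,U^HXU)$. It preserves (1) and all our conditions. If the leading columns of $U$ span an $\alpha$-invariant subspace, the new $A$ is block upper triangular.

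Finally, evaluating the determinant of $\begin{bmatrix}A&B\\B^H\overline XA&R_X\end{bmatrix}$ in two ways gives
$$\det T_X\,\det R_X=\det A\,\det R. \tag{5}$$

### 2.2. The matrix $L(\lambda)$ and the definiteness of $R_X$

For $X\in\mathbb H_n$ and $y=Ax+Bu$, let
$$\phi_X(x,u)=q(x,u)+y^H\overline Xy-x^HXx.$$
If $X\in\operatorname{dom}(\mathcal R)$, completing the square gives
$$\phi_X(x,u)=x^H(\mathcal R(X)-X)x+(u+F_Xx)^HR_X(u+F_Xx). \tag{6}$$
Put $C_0=[I\ 0\ 0]$ and $C_1=[\widehat A\ \widehat B]$, so that $N(\lambda)=C_1-\lambda C_0$. Let $\widehat Q_X=\widehat Q+C_1^HXC_1-C_0^HXC_0$. For $\xi=(x,u,w)$ we have $C_1\xi=\overline Ay+\overline Bw$, and hence
$$\xi^H\widehat Q_X\xi=\phi_X(x,u)+\phi_X(\bar y,\bar w). \tag{7}$$
For $\lambda\in\mathbb D_=$, the forms $\widehat Q_X$ and $\widehat Q$ agree on $\ker N(\lambda)$.

**Lemma 2.1.**

1. If $\mathbb R_\le\cap\mathbb P\ne\emptyset$, then (P) holds.
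2. The matrices $R_X$, $X\in\mathbb R_=$, all have the same inertia. If (P) holds, then $\mathbb R_=\subseteq\mathbb P$.
3. If $X\in\mathbb R_=$, $\lambda\neq0$ and $1/\bar\lambda\notin\sigma(\widehat T_X)$, then $\nu(\lambda)=\dim\mathcal L_X(\lambda)$.

*Proof.* For $X\in\operatorname{dom}(\mathcal R)$ use the coordinates $(x,u',w')$, where $u'=u+F_Xx$ and $w'=w+\overline{F_X}y$. In these coordinates $N(\lambda)$ becomes $[\widehat T_X-\lambda I\ \ B_X]$, with $B_X=[\overline{T_X}B\ \ \overline B]$. So $(u',w')$ are free coordinates on $\ker N(\lambda)$ whenever $\lambda\notin\sigma(\widehat T_X)$.

If $X\in\mathbb R_\le$, then (6) and (7) give
$$\xi^H\widehat Q_X\xi\ \ge\ u'^HR_Xu'+w'^H\overline{R_X}w',$$
with equality if $X\in\mathbb R_=$. This proves part 1. For a solution $X$ it also shows that $\widehat Q$ has the inertia of $R_X\oplus\overline{R_X}$ on $\ker N(\lambda)$, for all but finitely many $\lambda\in\mathbb D_=$. This proves part 2.

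For part 3, observe that
$$\widehat Q_X-\widehat Q=N(1/\bar\lambda)^HXC_1+\lambda^{-1}C_0^HXN(\lambda).$$
Block row and column operations therefore replace $\widehat Q$ by $\widehat Q_X$ in $L(\lambda)$. After the change of coordinates we obtain the equivalent matrix
$$\begin{bmatrix}0&\widehat T_X-\lambda I&B_X\\ \widehat T_X^H-\lambda^{-1}I&0&0\\ B_X^H&0&R_X\oplus\overline{R_X}\end{bmatrix}.$$
Its $(2,1)$ and $(3,3)$ blocks are nonsingular. A kernel vector thus has zero first and third components, and its second component is an arbitrary element of $\ker(\widehat T_X-\lambda I)$. ∎

Part 2 is the Popov function argument of [2, Theorem 4.1], without the hypothesis $H\in\operatorname{dom}(\mathcal R)$.

### 2.3. The difference of two solutions

Throughout this subsection fix $X\in\mathbb R_=\cap\mathbb P$, and write
$$T=T_X,\qquad \tau=\tau_X,\qquad G_X=BR_X^{-1}B^H,\qquad g(v)=\bar v^HG_X\bar v.$$
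The Hermitian form $g$ is nonnegative, with null space $\{v:B^H\bar v=0\}$.

Hermitian matrices $D$ correspond bijectively to pairs $(\mathcal V,p)$ consisting of a subspace and a nondegenerate Hermitian form on it, through
$$\mathcal V=\operatorname{Im}D,\qquad p(Dx,Dy)=x^HDy.$$
If the columns of $V$ form a basis of $\mathcal V$ with Gram matrix $\Pi$ under $p$, then $D=V\Pi^{-1}V^H$.

**Lemma 2.2.** The matrix $Y=X+D$ belongs to $\mathbb R_=$ if and only if
$$\tau\mathcal V=\mathcal V\qquad\text{and}\qquad p(\tau v)-p(v)=g(v)\quad(v\in\mathcal V). \tag{8}$$
In that case the eigenvalues of $\widehat T_Y$ are obtained from those of $\widehat T_X$ by replacing the eigenvalues of $\tau^2|_{\mathcal V}$, with multiplicities, by their reciprocals.

*Proof.* We have $\det R_Y=\det R_X\det(I+G_X\overline D)$. With $u'=u+F_Xx$, formula (6) gives
$$\phi_Y(x,u)=u'^HR_Xu'+(Tx+Bu')^H\overline D(Tx+Bu')-x^HDx.$$
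If $Y\in\operatorname{dom}(\mathcal R)$, completing the square in $u'$ yields
$$T_Y=(I+G_X\overline D)^{-1}T,\qquad \mathcal R(Y)-Y=T^H\overline DT_Y-D. \tag{9}$$

Put $M=\overline\Pi+\overline V^HG_X\overline V$. The matrix $I+G_X\overline D$ is nonsingular exactly when $M$ is, and then $\overline D(I+G_X\overline D)^{-1}=\overline VM^{-1}\overline V^H$. So $Y\in\mathbb R_=$ if and only if $M$ is nonsingular and
$$V\Pi^{-1}V^H=(T^H\overline V)M^{-1}(T^H\overline V)^H.$$
Comparing ranges, we see that this holds if and only if there is a nonsingular $\Theta$ with
$$T^H\overline V=V\Theta,\qquad \Theta^H\Pi\Theta=\overline\Pi+\overline V^HG_X\overline V. \tag{10}$$
Since $\tau(Vc)=V\Theta\bar c$, this is (8).

Now let $Y\in\mathbb R_=$. The subspace $\ker D=\mathcal V^\perp$ is invariant under $x\mapsto\overline{Tx}$. By (9), $T_Y=T$ on $\ker D$, and so $\widehat T_Y=\widehat T_X$ there. On $\mathbb C^n/\ker D$, the matrix $\widehat T_X$ induces the adjoint of $\tau^2|_{\mathcal V}$. Applying $D=T^H\overline DT_Y$ twice gives $D=\tau^2D\widehat T_Y$. Hence $\widehat T_Y$ induces on this quotient a map similar to $(\tau^2|_{\mathcal V})^{-1}$. ∎

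Equation (8) implies
$$p(\tau^2v)-p(v)=\widehat g(v):=g(v)+g(\tau v)\qquad(v\in\mathcal V). \tag{11}$$
The Hermitian form $\widehat g$ is nonnegative and vanishes on $\mathcal U$. If $v\in\mathcal V$ and $\tau^2v=\mu v$, then $\operatorname{span}\{v,\tau v\}$ is $\tau$-invariant. So (3) gives
$$(|\mu|^2-1)\,p(v)=\widehat g(v)\ge0,\quad\text{with equality if and only if }v\in\mathcal U. \tag{12}$$

Let $\mathcal E_\pm$ be the spectral subspace of $\tau^2$ for $\mathbb D_\pm$. The map $\tau$ is bijective on each of them. Define
$$\gamma_+(v)=\sum_{k\ge1}g(\tau^{-k}v)\quad(v\in\mathcal E_+),\qquad \gamma_-(v)=\sum_{k\ge0}g(\tau^kv)\quad(v\in\mathcal E_-).$$
These are nonnegative Hermitian forms, and by (3) the null space of $\gamma_\pm$ is $\mathcal U\cap\mathcal E_\pm$. By telescoping, $p=\pm\gamma_\pm$ is the only solution of $p(\tau v)-p(v)=g(v)$ on any $\tau$-invariant subspace of $\mathcal E_\pm$.

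Let $\mathfrak I_\pm(X)$ be the family of $\tau$-invariant subspaces $\mathcal V\subseteq\mathcal E_\pm$ with $\mathcal V\cap\mathcal U=\{0\}$. For such $\mathcal V$ choose a $\gamma_\pm$-orthonormal basis $(v_j)$ and set
$$\Delta_X(\mathcal V)=\sum_jv_jv_j^H.$$
This is the matrix corresponding to the pair $(\mathcal V,\gamma_\pm)$. By Lemma 2.2,
$$X\pm\Delta_X(\mathcal V)\in\mathbb R_=\qquad(\mathcal V\in\mathfrak I_\pm(X)). \tag{13}$$
Within either family, $\Delta_X(\mathcal V)\le\Delta_X(\mathcal V')$ if and only if $\mathcal V\subseteq\mathcal V'$. One direction follows by comparing ranges, the other by extending an orthonormal basis.

Let $\mathcal V_\pm(X)$ denote the spectral subspace of $\tau^2$ for $\mathbb D_\pm\setminus\Lambda$.

**Proposition 2.1.** Assume $\Lambda\cap\mathbb D_==\emptyset$, and let $\mathbb S_\pm=\{Y\in\mathbb R_=:\pm(Y-X)\ge0\}$.

1. $\mathbb S_\pm=\{X\pm\Delta_X(\mathcal V):\mathcal V\in\mathfrak I_\pm(X)\}$.
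2. Suppose $\mathcal L_X(\lambda)\subseteq\mathcal U$ for all $\lambda\in\Lambda\cap\mathbb D_\pm$. Then $\mathfrak I_\pm(X)$ consists of all $\tau$-invariant subspaces of $\mathcal V_\pm(X)$. Hence $X\pm\Delta_X(\mathcal V_\pm(X))$ is the greatest element of $\mathbb S_+$, respectively the least element of $\mathbb S_-$.
3. Otherwise $\mathbb S_+$ has no upper bound, respectively $\mathbb S_-$ has no lower bound.

*Proof.* 1. One inclusion is (13). Conversely, let $Y\in\mathbb S_\pm$, and let $(\mathcal V,p)$ correspond to $Y-X$. Then $\pm p$ is positive definite. Let $v\in\mathcal V$ be an eigenvector of $\tau^2$. Its eigenvalue $\mu$ is nonzero by (8).

If $v\in\mathcal U$, then $\mu\in\Lambda$, so $|\mu|\ne1$, and (12) gives $p(v)=0$. This is impossible. Thus the invariant subspace $\mathcal V\cap\mathcal U$ contains no eigenvector and is zero. Now (12) gives $\mu\in\mathbb D_\pm$. Therefore $\mathcal V\in\mathfrak I_\pm(X)$ and $p=\pm\gamma_\pm$.

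2. Under the hypothesis, a member of $\mathfrak I_\pm(X)$ contains no eigenvector with eigenvalue in $\Lambda$, so it lies in $\mathcal V_\pm(X)$. Conversely, $\mathcal V_\pm(X)\cap\mathcal U=\{0\}$, because the spectra of $\tau^2$ on these two subspaces are disjoint.

3. For some $\lambda\in\Lambda\cap\mathbb D_\pm$ there are vectors $v\in\mathcal L_X(\lambda)\setminus\mathcal U$ and $0\ne w\in\mathcal L_X(\lambda)\cap\mathcal U$.

If $\lambda$ is a positive real number, then $\theta=\tau/\sqrt\lambda$ is an antilinear involution of both $\mathcal L_X(\lambda)$ and $\mathcal L_X(\lambda)\cap\mathcal U$. Its fixed vectors span each of these spaces, because $z=\frac{z+\theta z}2+i\,\frac{z-\theta z}{2i}$. In this case choose $v$ and $w$ fixed by $\theta$.

For real $t$ put
$$v_t=v+tw,\qquad \mathcal V_t=\operatorname{span}\{v_t,\tau v_t\}\subseteq\mathcal E_\pm.$$
The subspace $\mathcal V_t$ is $\tau$-invariant and has no nonzero proper $\tau$-invariant subspace. Indeed, it is a line if $\lambda>0$. For other $\lambda$ it contains no invariant line, since $\tau z=cz$ implies $\tau^2z=|c|^2z$, whereas $\sigma(\tau^2|_{\mathcal V_t})\subseteq\{\lambda,\bar\lambda\}$.

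Since $v_t\notin\mathcal U$, it follows that $\mathcal V_t\in\mathfrak I_\pm(X)$. Also $\gamma_\pm(v_t)=\gamma_\pm(v)>0$, because $w$ lies in the null space of $\gamma_\pm$. Hence
$$\Delta_X(\mathcal V_t)\ \ge\ v_tv_t^H/\gamma_\pm(v),$$
and the trace of the right side tends to infinity with $t$. ∎

## 3. Extremal solutions

We first show that (S) is needed for boundedness, and that (P) and (S) together yield solutions with prescribed closed-loop spectrum.

**Lemma 3.1.** If (S) fails, there is a nonzero $D\in\mathbb H_n$ such that $X+tD\in\mathbb R_=$, $R_{X+tD}=R_X$ and $T_{X+tD}=T_X$ for all $X\in\mathbb R_=$ and all real $t$. If $\Lambda\cap\mathbb D_=\ne\emptyset$, one can take $D\ge0$.

*Proof.* On $\mathcal U$ write $\tau v=A^H\bar v$. Choose nonzero $v,w\in\mathcal U$ with $\tau^2v=\lambda v$, $\tau^2w=\mu w$ and $\lambda\bar\mu=1$. If $\Lambda$ meets $\mathbb D_=$, choose $|\lambda|=1$ and $w=v$. Put
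$$Z=vw^H+(\tau w)(\tau v)^H.$$
If $w=v$, then $Z\ge0$ and $Z\ne0$. Otherwise $v$ and $\tau w$ are eigenvectors of $\tau^2$ for eigenvalues of different moduli. They are then independent, and again $Z\ne0$.

We compute
$$A^H\overline ZA=(\tau v)(\tau w)^H+\mu\bar\lambda\,wv^H=Z^H.$$
Thus $D=cZ+\bar cZ^H$ satisfies $A^H\overline DA=D$ and $B^H\overline D=0$ for every $c\in\mathbb C$. It is nonzero for $c=1$ or for $c=i$, and if $w=v$ we take $c=1$. Substitution in (1) finishes the proof. ∎

**Lemma 3.2.** If (P) holds and $\mathcal C=\mathbb C^n$, then $\mathbb R_=\cap\mathbb P\ne\emptyset$.

*Proof.* Call a trajectory $(x_k,u_k)_{k\ge0}$ of (2) *finite* if it is eventually zero, and let $J=\sum_kq(x_k,u_k)$ be its cost.

Suppose first that $x_0=0$. Put $\xi_j=(x_{2j},u_{2j},\bar u_{2j+1})$ and $\xi(\lambda)=\sum_j\xi_j\lambda^{-j}$. Since $C_1\xi_j=C_0\xi_{j+1}$, we have $N(\lambda)\xi(\lambda)=0$. By (7) with $X=0$, Parseval's identity and (P),
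$$J=\sum_j\xi_j^H\widehat Q\xi_j=\frac1{2\pi}\int_0^{2\pi}\xi(e^{is})^H\widehat Q\,\xi(e^{is})\,ds\ge0.$$

By controllability, any state can be steered to any other in $2n$ steps. Let $J_*(x)$ be the infimum of $J$ over finite trajectories starting at $x$. Then $J_*(x)<\infty$. Prefixing a fixed path from $0$ to $x$ shows that $J_*(x)>-\infty$.

For $\ell\ge2n$, the trajectories that vanish from time $\ell$ on form a finite-dimensional real vector space, which the initial state maps onto $\mathbb C^n$. The quadratic form $J$ is bounded below on each fibre of this map, so its fibrewise infimum is a real quadratic form in $x$. As the pointwise limit of these forms, $J_*$ is a real quadratic form too.

Multiplying $(x_k,u_k)$ by $(-1)^ki$ preserves (2) and $J$. Hence $J_*(ix)=J_*(x)$, and so $J_*(x)=x^HXx$ for some $X\in\mathbb H_n$.

Splitting off the first step of a trajectory gives $\inf_u\phi_X(x,u)=0$ for every $x$. Thus $\phi_X\ge0$ and $R_X\ge0$. The infima are attained, so the null space of $\phi_X$ projects onto $\mathbb C^n$.

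If $R_X$ were singular, this null space would also contain a nonzero vector $(0,u)$, and $\phi_X$ would have rank at most $m-1$. By (7), $\widehat Q_X$ would then have rank at most $2m-2$. This contradicts (P), since $\dim\ker N(\lambda)\ge2m$. Hence $R_X>0$, and (6) gives $\mathcal R(X)=X$. ∎

Define
$$\Gamma_\pm=(\mathbb D_\pm\setminus\Lambda)\cup\Lambda^{-1}.$$
Under (S), each of these sets is conjugation-symmetric and contained in $\mathbb D_+\cup\mathbb D_-$. Each is disjoint from $\Lambda$ and from its own set of reciprocals.

**Proposition 3.1.** Assume (P) and (S). For either sign there is $X\in\mathbb R_=\cap\mathbb P$ with $\sigma(\widehat T_X)\cap\Gamma_\pm=\emptyset$. For every such $X$ and every $\lambda\in\Lambda$,
$$\nu(\lambda)=\delta(\lambda)\iff\mathcal L_X(\lambda)\subseteq\mathcal U. \tag{14}$$

*Proof.* Write $\Gamma=\Gamma_\pm$. In an orthonormal basis adapted to $\mathcal C$,
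$$A=\begin{bmatrix}A_1&A_{12}\\0&A_2\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\0\end{bmatrix},\qquad X=\begin{bmatrix}X_1&X_{12}\\X_{12}^H&X_2\end{bmatrix},$$
and $H$ is partitioned like $X$. The nonzero spectrum of $\widehat A_2=\overline{A_2}A_2$ is $\Lambda$.

The data $(A_1,B_1,H_1,R)$ are controllable and inherit (P) by restriction. By Lemma 3.2 their CDARE has a solution, and by Lemma 2.1 every solution satisfies $R+B_1^H\overline{X_1}B_1>0$. (If $\mathcal C=\{0\}$, the first blocks are empty and (P) gives $R>0$.)

For this smaller equation the space $\mathcal U$ is zero. Apply (13) with the spectral subspace for $\Gamma\cap\mathbb D_+$. Then apply it to the resulting solution with the spectral subspace for $\Gamma\cap\mathbb D_-$. By Lemma 2.2 and $\Gamma\cap\Gamma^{-1}=\emptyset$, we obtain a solution $X_1$ whose closed-loop matrix $T_1$ satisfies $\sigma(\widehat T_1)\cap\Gamma=\emptyset$.

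For any $X_{12}$ and $X_2$ we now have
$$R_X=R+B_1^H\overline{X_1}B_1>0,\qquad T_X=\begin{bmatrix}T_1&*\\0&A_2\end{bmatrix}.$$
In particular $\sigma(\widehat T_X)\cap\Gamma=\emptyset$. Since $\mathcal R(X)=H+T_X^H\overline XA$, the remaining blocks of (1) are
$$X_{12}-T_1^H\overline{X_{12}}A_2=H_{12}+T_1^H\overline{X_1}A_{12},\qquad X_2-A_2^H\overline{X_2}A_2=H_2',$$
where $H_2'$ is Hermitian and does not depend on $X_2$.

The real-linear map $\Phi(Z)=T_1^H\overline ZA_2$ satisfies $\Phi^2(Z)=\widehat T_1^HZ\widehat A_2$. As $\Lambda^{-1}\subseteq\Gamma$, the map $I-\Phi^2$ is injective. Hence $I-\Phi$ is bijective, which determines $X_{12}$. By (S), the same argument applies to $Z\mapsto A_2^H\overline ZA_2$ on Hermitian matrices and determines $X_2$.

Finally, if $\lambda\in\Lambda$, then $1/\bar\lambda\in\Gamma$. So (14) follows from Lemma 2.1(3) and (4). ∎

### 3.1. The existence of $\mathbf{X_M}$, $\mathbf{X_m}$, $\mathbf{Y_M}$ and $\mathbf{Y_m}$

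**Theorem 3.1.** Let $A,B$ be arbitrary and let $H,R$ be Hermitian.

1. The following are equivalent:
   - (a) $\mathbf{X_M}$ exists;
   - (b) $\mathbb R_=\cap\mathbb P$ is nonempty and has an upper bound in $\mathbb H_n$;
   - (c) (P), (S) and (K$_+$) hold.

   In this case $\mathbf{X_M}$ is the only solution $X$ with $\sigma(\widehat T_X)\cap\Gamma_+=\emptyset$, and
   $$\mathbb R_==\{\mathbf{X_M}-\Delta_{\mathbf{X_M}}(\mathcal V):\mathcal V\in\mathfrak I_-(\mathbf{X_M})\}.$$

2. The following are equivalent:
   - (a) $\mathbf{X_m}$ exists;
   - (b) $\mathbb R_=\cap\mathbb P$ is nonempty and has a lower bound in $\mathbb H_n$;
   - (c) (P), (S) and (K$_-$) hold.

   In this case $\mathbf{X_m}$ is the only solution $X$ with $\sigma(\widehat T_X)\cap\Gamma_-=\emptyset$, and
   $$\mathbb R_==\{\mathbf{X_m}+\Delta_{\mathbf{X_m}}(\mathcal V):\mathcal V\in\mathfrak I_+(\mathbf{X_m})\}.$$

3. $\mathbf{Y_m}$ (resp. $\mathbf{Y_M}$) exists if and only if $\mathbb R_=\cap\mathbb E$ is nonempty and bounded below (resp. above). This holds if and only if (E), (S) and (K$_+$) (resp. (K$_-$)) hold. It is then the only solution $X$ for which $\sigma(\widehat T_X)$ avoids $\Gamma_+$ (resp. $\Gamma_-$).

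*Proof.* We prove parts 1 and 2 together, with upper signs for part 1. Clearly (a) implies (b).

*(b) implies (c).* Lemma 2.1 gives (P) and $\mathbb R_=\subseteq\mathbb P$. A line $\{X+tD:t\in\mathbb R\}$ with $D\ne0$ has neither an upper nor a lower bound, so Lemma 3.1 gives (S). Take $X$ from Proposition 3.1 for $\Gamma_\pm$. By (b) and Proposition 2.1(3), we have $\mathcal L_X(\lambda)\subseteq\mathcal U$ for all $\lambda\in\Lambda\cap\mathbb D_\pm$. By (14) this is (K$_\pm$).

*(c) implies (a).* Again $\mathbb R_=\subseteq\mathbb P$. Let $X$ be any solution with $\sigma(\widehat T_X)\cap\Gamma_\pm=\emptyset$; one exists by Proposition 3.1. Let $Y\in\mathbb R_=$, let $(\mathcal V,p)$ correspond to $Y-X$, and write $\tau=\tau_X$.

We claim that $\mathcal V\cap\mathcal U=\{0\}$. Otherwise this invariant subspace contains a vector $v\ne0$ with $\tau^2v=\mu v$. By (8) we have $\mu\neq0$, so $\mu\in\Lambda$. Since $v$ lies in the null space of $\widehat g$, polarizing (11) gives
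$$p\bigl(v,(\bar\mu\tau^2-I)z\bigr)=0\qquad(z\in\mathcal V).$$
But $1/\bar\mu\in\Gamma_\pm$, so $\bar\mu\tau^2-I$ is bijective on $\mathcal V$. This contradicts the nondegeneracy of $p$ and proves the claim.

Now let $\mu$ be an eigenvalue of $\tau^2|_{\mathcal V}$. Its eigenvectors in $\mathcal V$ lie outside $\mathcal U$. We have:

- $\mu\ne0$, by (8);
- $|\mu|\ne1$, by (12);
- $\mu\notin\mathbb D_\pm\setminus\Lambda$, by the choice of $X$;
- $\mu\notin\mathbb D_\pm\cap\Lambda$, by (K$_\pm$) and (14).

Therefore $\mu\in\mathbb D_\mp$. It follows that $\mathcal V\in\mathfrak I_\mp(X)$ and $p=\mp\gamma_\mp$, that is,
$$Y=X\mp\Delta_X(\mathcal V).$$
So $X$ is the greatest, respectively the least, solution. Since $X$ was any solution with the stated spectral property, there is only one. Together with (13), this also proves the description of $\mathbb R_=$.

For part 3, replace $(H,R,X)$ by $(-H,-R,-X)$. This preserves (1), $T_X$, $\delta$ and $\nu$. It reverses the order, exchanges $\mathbb P$ with $\mathbb E$, and exchanges (P) with (E). ∎

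**Remark 3.1.** Theorem 3.1 contains [2, Theorem 3.1]. Indeed, $\mathbb R_\le\cap\mathbb P\ne\emptyset$ implies (P), and $\mathbb R_\ge\cap\mathbb E\ne\emptyset$ implies (E). Since $\Lambda\subseteq\sigma(\widehat T_X)$, the hypothesis $\mathbb T\ne\emptyset$ gives $\Lambda\subseteq\mathbb D_-$. Then (S) holds and (K$_+$) is vacuous. Likewise $\mathbb O\ne\emptyset$ gives $\Lambda\subseteq\mathbb D_+$, so (S) holds and (K$_-$) is vacuous. In particular, the condition on $A^{-H}HA^{-1}$ in [2] can be dropped.

The next result replaces the dual equation, also when $A$ is singular.

**Corollary 3.1.** The set $\mathbb R_=\cap\mathbb P$ is nonempty and bounded if and only if (P) and (S) hold and $\nu=\delta$ on $\Lambda$. In that case it is a lattice, anti-isomorphic to the lattice of $\tau_{\mathbf{X_M}}$-invariant subspaces of $\mathcal V_-(\mathbf{X_M})$. Moreover,
$$\mathbf{X_m}=\mathbf{X_M}+V\Pi^{-1}V^H,$$
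where the columns of $V$ form a basis of $\mathcal V_-(\mathbf{X_M})$, and $\Pi$ is the unique Hermitian solution of the conjugate Stein equation in (10) for $X=\mathbf{X_M}$.

*Proof.* Combine parts 1 and 2 of Theorem 3.1, and apply Proposition 2.1 with the lower sign at $X=\mathbf{X_M}$. ∎

**Example 3.1.** Let $H=0$ and $R=I$. Then $X=0$ is a solution with $T_0=A$. So (P) holds, and $\nu(\lambda)=\dim\ker(\widehat A-\lambda I)$ whenever $1/\bar\lambda\notin\sigma(\widehat A)$.

(i) In Example 1.1,
$$\Lambda=\{4\},\qquad \delta(4)=1,\qquad \widehat A=\begin{bmatrix}4&4\operatorname{Re}a\\0&4\end{bmatrix}.$$
Hence $\mathbf{X_M}$ exists if and only if $\operatorname{Re}a\ne0$, whereas $\mathbf{X_m}=0$ for every $a$.

(ii) Let $n=6$, $B=[e_1\ e_3\ e_5]$ and
$$A=\begin{bmatrix}2&1\\0&2\end{bmatrix}\oplus\begin{bmatrix}1/3&1\\0&1/3\end{bmatrix}\oplus[5]\oplus[0].$$
Here $\Lambda=\{4,1/9\}$, so $\mathbb T=\mathbb O=\emptyset$, and $A$ is singular. No case of [2, Theorem 3.1] applies. However, (S) holds and $\nu=\delta=1$ on $\Lambda$, so both extremal solutions exist. The spectral characterization gives $\mathbf{X_m}=0$ and $\mathbf{X_M}=24e_5e_5^H$.

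### 3.2. The existence of $\mathbf{Z_M}$, $\mathbf{Z_m}$, $\mathbf{W_M}$ and $\mathbf{W_m}$

In this subsection $R>0$ and $H\ge0$. Then $0\in\mathbb R_\le\cap\mathbb P$, so (P) holds and $\mathbb R_=\subseteq\mathbb P$.

Let $\mathcal N=\bigcap_{0\le j<n}\ker(H\alpha^j)$, the largest $\alpha$-invariant subspace of $\ker H$. Let $\Sigma$ be the spectrum of the map induced by $\widehat A$ on $\mathbb C^n/(\mathcal C+\mathcal N)$. Put
$$\kappa(\lambda)=\dim\bigl(\mathcal N\cap\ker(\widehat A-\lambda I)\bigr).$$

**Theorem 3.2.** Assume $R>0$ and $H\ge0$.

1. $\mathbf{Z_m}$ exists if and only if $\mathbb R_=\cap\mathbb N_n\ne\emptyset$, if and only if $\Sigma\subseteq\mathbb D_-\cup\{0\}$.
2. $\mathbf{W_M}$ exists if and only if $\mathbb R_=\cap(-\mathbb N_n)\ne\emptyset$, if and only if $\Sigma\subseteq\mathbb D_+$ and $\ker\widehat A^n\subseteq\mathcal N$.
3. $\mathbf{Z_M}$ exists if and only if $\mathbf{Z_m}$ exists, $\Lambda\cap\mathbb D_==\emptyset$, and $\kappa=\delta$ on $\Lambda\cap\mathbb D_+$.
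4. $\mathbf{W_m}$ exists if and only if $\mathbf{W_M}$ exists, $\Lambda\cap\mathbb D_==\emptyset$, and $\kappa=\delta$ on $\Lambda\cap\mathbb D_-$.

*Proof.* By (6), every solution $X$ and every trajectory satisfy
$$x_j^HXx_j\le\sum_{j\le k<l}q(x_k,u_k)+x_l^HXx_l\qquad(j<l). \tag{15}$$
Equality holds on closed-loop trajectories of $X$, that is, when $u_k=-F_Xx_k$.

We also use the following fact. If a trajectory indexed by $k\ge0$, or by $k\le0$, has finite cost, then $\operatorname{dist}(x_k,\mathcal N)\to0$ as $|k|\to\infty$. Indeed, $u_k\to0$ and $Hx_k\to0$, so (2) gives $H\alpha^jx_k\to0$ for each $j<n$. Writing $[x]$ for the class of $x$ modulo $\mathcal C+\mathcal N$, we have $[x_{k+2}]=\widehat A[x_k]$ on every trajectory.

*Necessity in part 1.* Let $X\ge0$ be a solution. By (15), its closed-loop trajectory from any $x$ has cost at most $x^HXx$. Hence $\widehat A^k[x]\to0$, and $\Sigma$ lies in the open unit disk.

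*Necessity in part 2.* Let $X\le0$ be a solution, and let $\mathcal Z=\ker\widehat T_X^n$. This is the set of states whose closed-loop trajectory reaches zero. For $x\in\mathcal Z$, the cost of that trajectory is nonnegative and equals $x^HXx\le0$. So it vanishes, and $\mathcal Z\subseteq\mathcal N\cap\ker X$.

If $\alpha x\in\mathcal Z$, then $\overline XAx=0$, so $F_Xx=0$ and $x\in\mathcal Z$. By induction, $\ker\widehat A^n\subseteq\mathcal Z\subseteq\mathcal N$. In particular, $\widehat A$ induces invertible maps on $\mathbb C^n/\mathcal N$ and on $\mathbb C^n/(\mathcal C+\mathcal N)$.

We have $\mathbb C^n=\mathcal Z\oplus\operatorname{Im}\widehat T_X^n$, and the closed-loop map is bijective on the second summand. So each $x$ in that summand is the endpoint $x_0$ of a closed-loop trajectory indexed by $k\le0$. By (15),
$$\sum_{k<0}q(x_k,u_k)\le-x^HXx. \tag{16}$$
Hence $\widehat A^{-k}[x]\to0$. These classes fill the quotient, so $\Sigma\subseteq\mathbb D_+$.

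*Sufficiency in parts 1 and 2.* In an orthonormal basis adapted to $\mathcal N$,
$$A=\begin{bmatrix}A_0&*\\0&A'\end{bmatrix},\qquad B=\begin{bmatrix}*\\B'\end{bmatrix},\qquad H=0\oplus H'.$$
The data $(A',B',H',R)$ satisfy (P), their space $\mathcal N$ is zero, and their set $\Lambda$ is $\Sigma\setminus\{0\}$. Any solution $X'$ for these data, with closed-loop matrix $T'$, gives a solution $X_*=0\oplus X'$ of (1) with
$$T_{X_*}=\begin{bmatrix}A_0&*\\0&T'\end{bmatrix}. \tag{17}$$
The matrix $\widehat T'$ has no eigenvalue in $\mathbb D_=$. Otherwise, by (15), an eigenvector would start a trajectory of zero cost, and so would be zero.

Under the condition in part 1, Proposition 3.1 with the upper sign now gives $X'$ with $\sigma(\widehat T')$ in the open unit disk. Equality in (15), with $l\to\infty$, shows $X'\ge0$.

Let $X\ge0$ be any solution. Apply (15) for $X_*$ along the closed-loop trajectory of $X$ from $x$. Its cost is at most $x^HXx$, and $x_l^HX_*x_l\to0$ because $X_*$ vanishes on $\mathcal N$. Thus $X_*\le X$, and $X_*=\mathbf{Z_m}$.

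Under the conditions in part 2, $A'$ is nonsingular, and by (5) so is $T'$. Proposition 3.1 with the lower sign gives $X'$ with $\sigma(\widehat T')\subseteq\mathbb D_+$. Equality in (15), with $j\to-\infty$, shows $X'\le0$.

Let $X\le0$ be any solution, and let $x\in\operatorname{Im}\widehat T_X^n$. Applying (15) for $X_*$ along the trajectory in (16), with $j\to-\infty$, gives $0\le-x^HXx+x^HX_*x$. Both $X$ and $X_*$ annihilate $\mathcal Z$. Hence $X\le X_*$, and $X_*=\mathbf{W_M}$.

*Parts 3 and 4.* By part 1 we may assume that $\mathbf{Z_m}$ exists. Then
$$\mathbb R_=\cap\mathbb N_n=\{Y\in\mathbb R_=:Y\ge\mathbf{Z_m}\}.$$
If $\Lambda$ meets $\mathbb D_=$, this set has no upper bound by Lemma 3.1. Otherwise, by Proposition 2.1 and (4), it has a greatest element if and only if $\dim\mathcal L_{\mathbf{Z_m}}(\lambda)=\delta(\lambda)$ on $\Lambda\cap\mathbb D_+$. By (17) this dimension is $\kappa(\lambda)$, since $\widehat T'$ has no eigenvalue in $\mathbb D_+$.

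Part 4 follows in the same way from the set $\{Y\in\mathbb R_=:Y\le\mathbf{W_M}\}$, for which $\widehat T'$ has no eigenvalue in $\mathbb D_-$. ∎

Part 3 does not require (S). For $A=\operatorname{diag}(2,1/2)$, $B=0$, $H=0$ and $R=1$, the solutions are the real multiples of $e_1e_2^T+e_2e_1^T$. So $\mathbf{Z_M}=0$ exists, while $\mathbf{X_M}$ does not.

## 4. Almost stabilizing and anti-stabilizing solutions

A solution $X$ is *almost stabilizing* if all eigenvalues of $\widehat T_X$ have modulus at most one. It is *almost anti-stabilizing* if they all have modulus at least one. The following result is an exact form of [2, Theorem 5.1].

**Theorem 4.1.** Let $A,B$ be arbitrary and let $H,R$ be Hermitian.

1. $\mathbb R_=\cap\mathbb P$ contains exactly one almost stabilizing solution if and only if (P) holds and $\Lambda\subseteq\mathbb D_-$. This solution is $\mathbf{X_M}$.
2. $\mathbb R_=\cap\mathbb P$ contains exactly one almost anti-stabilizing solution if and only if (P) holds, $\Lambda\subseteq\mathbb D_+$, and $A$ and $R$ are nonsingular. This solution is $\mathbf{X_m}$.

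The same statements hold with $\mathbb E$, (E), $\mathbf{Y_m}$, $\mathbf{Y_M}$ in place of $\mathbb P$, (P), $\mathbf{X_M}$, $\mathbf{X_m}$.

*Proof.* Suppose $X$ is the unique solution of the stated kind. Lemma 2.1 gives (P). Uniqueness and Lemma 3.1 give $\Lambda\cap\mathbb D_==\emptyset$. The inclusion for $\Lambda$ then follows from $\Lambda\subseteq\sigma(\widehat T_X)$. In part 2, identity (5) shows that $A$ and $R$ are nonsingular.

Conversely, assume (P) and $\Lambda\subseteq\mathbb D_\mp$. Then (S) and (K$_\pm$) hold, and $\Gamma_\pm=\mathbb D_\pm$. By Theorem 3.1, exactly one solution has no closed-loop eigenvalue in $\mathbb D_\pm$, namely $\mathbf{X_M}$, respectively $\mathbf{X_m}$. In part 2, identity (5) also excludes the eigenvalue zero. The statements for $\mathbb E$ follow by the sign change used in Theorem 3.1. ∎

## 5. Concluding remarks

For arbitrary coefficients, the existence of $\mathbf{X_M}$, $\mathbf{X_m}$, $\mathbf{Y_M}$ and $\mathbf{Y_m}$ is decided by the conditions in Table 1. Once a solution with definite $R_X$ exists, an extremal solution can fail to exist in only two ways. Either reciprocal uncontrollable eigenvalues produce a line of solutions, or an excess kernel of $L(\lambda)$ produces the unbounded family of Proposition 2.1.

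The criteria for the semidefinite extremal solutions are proved only for $R>0$ and $H\ge0$. We have not studied the order structure when $R_X$ is indefinite. We also make no claim that the fixed-point iterations of [2, 7] converge under our weaker hypotheses.
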